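# On the Optimal Filter on Stiefel Manifolds when Observing a Moving Particle with Measurement Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$ by $k$ matrix moves under a rotation and isotropic Brownian noise, and its orthogonal part is measured with isotropic projected normal errors. For $n\ge\max(2k,3)$ we show that a linear Kalman filter with a scalar gain estimates the orthogonal part with mean square error at most $1+Ck/n$ times that of the optimal non-linear filter. The constant $C$ is universal, so the result holds at all noise levels and at all times. No affine filter can improve the order $k/n$. For $n\ge 20k$ the exact posterior is shown to be a projected normal distribution up to a relative Wasserstein error $C\sqrt{k/n}$, in mean square over the measurements. Finally, for equally spaced measurements, the optimal error is determined up to universal constants for every $k<n$.

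**Contents.** 1. Introduction. 2. A linear Kalman filter on Stiefel manifolds. 3. Proofs. References.

## 1. Introduction

The channel between $n$ antennas and $k$ moving receivers is described by an $n$ by $k$ matrix. Often only a noisy version of its orthogonal part is recorded, so that the data lie on a Stiefel manifold. For $k=1$ this amounts to following a particle from noisy directions. Figueras, Persson and Viitasaari [9, 10] formulated this as a filtering problem and asked how to compute the conditional expectation of the state.

They proposed an extended Kalman filter which moves along geodesics and treats the posterior as a projected normal distribution. In [10] its convergence for a constant particle is studied through a first order expansion. The simulations there slow down as the noise and the dimension grow, and a rate for large noise is left open. Behind this lie three questions about the filtering problem itself. How small can the error be? Can a Kalman filter attain it? Is the posterior really close to a projected normal distribution?

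Other filters on Stiefel manifolds are constructed in [4, 18]. General results that compare a Kalman-type filter with the optimal one assume small noise, as in Picard [16], or a model that is nearly affine, as in [5] and in the recent time-uniform bounds of Del Moral and Gerber [7]. Related Gaussian approximations are quantified in [6, 13]. In the present problem the noise is arbitrary, and the measurement is obtained by applying a bounded and singular map twice.

This article answers the three questions for a moving particle, with the ratio $k/n$ as the only small parameter. The estimates are relative to the optimal error, so they remain informative when that error tends to zero. For equally spaced measurements the order of the optimal error is found without any small parameter. As far as we know, no such comparison with the optimal filter was available for this problem, even on the spheres.

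Several of the tools are classical. The filter is a statistical linearization in the sense of [11], and for a constant particle it is an extrinsic mean [2] with a prior term. The lower bounds follow the method of Van Trees [19] and of Bobrovsky and Zakai [3]. The posterior is identified through a variant of an inequality of Ledoux, Nourdin and Peccati [14]. The main work is to prove dimension-free estimates for the orthogonal part of a matrix Brownian motion, and to pass them through the filter without loss in time.

Section 2 contains the setting, the filter and the results. The proofs are given in Section 3.

## 2. A linear Kalman filter on Stiefel manifolds

### 2.1. Background

Throughout, $1\le k<n$. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, let $\beta=\dim_{\mathbb R}\mathbb K$, and put
$$N=\beta n,\qquad \epsilon=\frac kn,\qquad L=\log\frac{n}{n-k}\ge\epsilon .$$
The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

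We regard $\mathrm M_{n,k}(\mathbb K)$ as a real Euclidean space of dimension $Nk$, with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$ and norm $|X|$. The operator norm is $\|X\|$, and $|X|_p$ is the $\ell^p$ norm of the singular values. For linear maps on $\mathrm M_{n,k}(\mathbb K)$, $|\cdot|$ is the Hilbert–Schmidt norm. A *standard normal* matrix $G$ has independent real coordinates of mean zero and variance one.

The Stiefel manifold $\mathrm{St}_{n,k}=\{X:X^*X=I_k\}$ has dimension
$$d=Nk-k-\beta k(k-1)/2\ge(1-\epsilon)Nk .$$
Its canonical metric gives a tangent vector $V$ at $X$ the squared length $|V|^2-\frac12|X^*V|^2$, and $\operatorname{dist}$ is the geodesic distance. The projection $\operatorname{pr}(X)=X(X^*X)^{-1/2}$ is the nearest point of $\mathrm{St}_{n,k}$ in the norm $|\cdot|$. For matrices of lower rank we fix a measurable choice of polar factor. In particular,
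$$|\operatorname{pr}(X)-U|\le 2|X-U|\qquad\text{for all }U\in\mathrm{St}_{n,k}.\tag{2.1}$$

For $\mu\in\mathrm{St}_{n,k}$, the *projected normal distribution* $\mathrm{PrN}(\mu,v)$ is the law of $\operatorname{pr}(\mu+\sqrt v\,G)$. By Lemma 3.1 below there is a number $a(\xi)\in(0,1]$ such that
$$\mathbb E\operatorname{pr}(\mu+\xi G)=a(\xi)\,\mu .$$
All expectations in this article are ordinary linear ones.

### 2.2. The filtering problem

The model of [10] is
$$\begin{cases}dX_t=AX_t\,dt+\nu\,dB_t, & X_0\sim\mathcal N(\mu_0,\sigma_0^2I),\\ Z_m=\operatorname{pr}(U_m+\xi G_m), & U_m=\operatorname{pr}(X_{t_m}).\end{cases}\tag{2.2}$$
Here $A^*=-A$, $\mu_0\in\mathrm{St}_{n,k}$, $\sigma_0>0$, $\xi>0$, $\nu\ge0$ and $0=t_0<t_1<t_2<\cdots$. The initial value, the Brownian motion and the standard normal matrices $G_m$ are independent.

Let $\mathcal Z_m=\sigma(Z_1,\dots,Z_m)$, and let $\pi_m$ be the law of $U_m$ given $\mathcal Z_m$. The optimal errors are
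$$R_m=\mathbb E\big|U_m-\mathbb E[U_m\mid\mathcal Z_m]\big|^2,\qquad R_m^{\rm geo}=\inf_{\hat U}\mathbb E\operatorname{dist}^2(\hat U,U_m),$$
where $\hat U$ runs over the $\mathcal Z_m$-measurable points of $\mathrm{St}_{n,k}$. Put $r_0=0$ and
$$r_m=\sigma_0^2+\nu^2t_m\ \ (m\ge1),\qquad \alpha(r)=(1+Nr)^{-1/2},\qquad\alpha_m=\alpha(r_m),\qquad a=a(\xi).$$

**Algorithm 1** (one step of the filter, started from $M_0=\mu_0$ and $P_0=0$).

1. $\rho=\alpha_m/\alpha_{m-1}$.
2. $M_{\rm pred}=\rho\,e^{(t_m-t_{m-1})A}M_{m-1}$.
3. $P_{\rm pred}=\rho^2P_{m-1}+(1-\rho^2)/N$.
4. $K_m=P_{\rm pred}/(P_{\rm pred}+\xi^2)$.
5. $M_m=(1-K_m)M_{\rm pred}+K_mZ_m/a$ and $P_m=(1-K_m)P_{\rm pred}$.
6. The estimated distribution is $\mathrm{PrN}(\hat\mu_m,v_m)$, where $\hat\mu_m=\operatorname{pr}(M_m)$ and $v_m=P_m/(1-NP_m)$.

The factor $\rho$ accounts for the radial growth of the particle, which slows down its orthogonal part. Division by $a$ makes the measurement unbiased, and this single number can be tabulated in advance. No Riemannian logarithm is needed. One always has $0<P_m<1/N$ for $m\ge1$. The relation $P_m=v_m/(1+Nv_m)$ is the Padé formula of [10], with $1/N$ in place of the maximal scalar variance.

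The first theorem says that the scalar $P_m$ governs the optimal filter.

**Theorem 2.1.** *For all $k<n$, all parameters in (2.2) and all $m\ge1$,*
$$R_m\ge\max\{\tfrac1{16},\,1-C\epsilon\}\,NkP_m.\tag{2.3}$$
*If $\mathbb K=\mathbb C$ or $n\ge k+2$, then also*
$$\mathbb E|U_m-M_m|^2\le(1+CL)\,NkP_m.\tag{2.4}$$
*In particular, for $n\ge\max(2k,3)$,*
$$\mathbb E|U_m-M_m|^2\le\Big(1+C\frac kn\Big)R_m,\qquad \mathbb E\big|\mathbb E[U_m\mid\mathcal Z_m]-M_m\big|^2\le C\frac kn R_m.\tag{2.5}$$

The second theorem describes the whole posterior. In its statement $W_2$ is the quadratic Wasserstein distance for $\operatorname{dist}$.

**Theorem 2.2.** *Let $n\ge20k$. For all parameters in (2.2) and all $m\ge1$ the following hold.*

(i) $\mathbb E\,W_2^2\big(\pi_m,\mathrm{PrN}(\hat\mu_m,v_m)\big)\le C\epsilon\,R^{\rm geo}_m$.

(ii) *Both $R_m^{\rm geo}$ and $\mathbb E\operatorname{dist}^2(\hat\mu_m,U_m)$ lie between the two numbers $(1\pm C\sqrt\epsilon)\,k\arcsin^2\sqrt{NP_m}$.*

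(iii) $\mathbb E\big|\mathbb E[X_{t_m}\mid\mathcal Z_m]-M_m/\alpha_m\big|^2\le C\epsilon\,\mathbb E|X_{t_m}-\mathbb EX_{t_m}|^2$.

The third theorem has no logarithmic factor. It includes the circle and $\mathrm{St}_{n,n-1}(\mathbb R)\cong SO(n)$.

**Theorem 2.3.** *Let $t_m=m\tau$ with $\tau>0$. For all $k<n$, all remaining parameters and all $m\ge1$,*
$$R_m\asymp R_m^{\rm geo}\asymp NkP_m\asymp nk\,\min\Big\{\frac{r_m}{1+nr_m},\ \ \xi^2,\ \ \frac{\xi^2}{m}+\frac{\xi\nu\sqrt\tau}{\sqrt{1+nr_m}}\Big\}.$$

The three expressions correspond to using the prior, using the last measurement, and averaging. If $\nu>0$, the optimal error is of order $\xi k\sqrt{n/m}$ for large $m$.

For the constant particle of [10] the constants can be made explicit, and this case already shows that (2.5) is sharp.

**Proposition 2.4.** *Let $k<n$, $A=0$ and $\nu=0$.*

(i) *It holds that $P_m=(N+\sigma_0^{-2}+m\xi^{-2})^{-1}$ and*
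$$\mathbb E|U_m-M_m|^2\le2NkP_m\le\min\{2Nk\xi^2/m,\ 32R_m\}.$$

(ii) *Let $R_m^{\rm aff}$ be the least mean square error of an affine function of $Z_1,\dots,Z_m$. Then*
$$\sup_{\sigma_0,\xi,m}\frac{R_m^{\rm aff}}{R_m}\ge\frac{Nk}{d}\ge1+\frac{k}{2n}.$$

By (i), the rate of the classical Kalman filter is attainable at every noise level. By (ii) and (2.5), affine filters are asymptotically optimal, uniformly in the parameters, if and only if $k/n\to0$.

*Remark.* Theorem 2.1 and Theorem 2.2(i)–(ii) also cover the damped drift $A-\lambda I$ with $\lambda>0$. Indeed, $e^{\lambda t}X_t$ has the same projection as $X_t$, so one only has to take $r_m=\sigma_0^2+\nu^2(e^{2\lambda t_m}-1)/(2\lambda)$.

*Remark.* The constants $C$ have not been computed, and the case $k=n$ is not treated. When $k/n$ is close to one, or on the circle, Theorem 2.3 concerns the optimal filter. It is not claimed that Algorithm 1 attains that bound for a moving particle.

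## 3. Proofs

### 3.1. Preliminaries

The projection commutes with unitary multiplication on either side. Multiplying by $e^{-tA}$ and by a fixed unitary matrix, we may assume that $A=0$ and $\mu_0=I_{n,k}$. Then $X_{t_j}=X(r_j)$ for $j\ge1$, where $X(r)=\mu_0+B(r)$ for a standard Brownian motion $B$. From now on we write
$$U(r)=\operatorname{pr}X(r),\quad V(r)=U(r)/\alpha(r),\quad X_j=X(r_j),\quad V_j=V(r_j),\quad Y_j=U_j+\xi G_j,$$
so that $X_0=V_0=\mu_0$. Put also $\Delta_j=X_j-X_{j-1}$, $\delta_j=r_j-r_{j-1}$ and $\gamma=\beta(n-k+1)\ge2$.

**The derivative of the projection.** The map $\operatorname{pr}$ is the gradient of the convex function $|X|_1$. Its derivative $D(X)$ is therefore symmetric and non-negative. If $X$ is diagonal with entries $0<s_1\le\dots\le s_k$, then differentiating the polar decomposition gives
$$(D(X)H)_{ij}=\frac{H_{ij}-\overline{H_{ji}}}{s_i+s_j}\quad(i\le k),\qquad (D(X)H)_{ij}=\frac{H_{ij}}{s_j}\quad(i>k).\tag{3.1}$$
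Thus $D(X)$ has the eigenvalues $1/s_j$ with multiplicity $\gamma-1$, the eigenvalues $2/(s_i+s_j)$, $i<j$, with multiplicity $\beta$, and $Nk-d\le\epsilon Nk$ zeros. The Laplacian of $\operatorname{pr}$ is the gradient of $\operatorname{tr}D$. It equals $-\operatorname{pr}(X)\Lambda$, where the Hermitian matrix $\Lambda$ has the eigenvalues
$$\lambda_j=\frac{\gamma-1}{s_j^2}+\sum_{i\ne j}\frac{2\beta}{(s_i+s_j)^2}.\tag{3.2}$$

The matrices of lower rank form a finite union of submanifolds of codimension at least two. This set is avoided by $X(\cdot)$ and by almost every line. Hence Itô's formula applies to $\operatorname{pr}$, and $D$ is its weak derivative, so that Gaussian integration by parts is justified.

**Gaussian matrices.** We use the standard bounds (see [20, Chapters 4 and 5])
$$\mathbb P(\|G\|>C\sqrt n+t)\le e^{-t^2/2},\qquad\mathbb E\|G^*G-NI\|^4\le C(nk)^2,\tag{3.3}$$
which hold for square matrices as well. For a real standard normal $(l+p)$ by $l$ matrix with $p\ge4$, [12, Proposition 10.4] gives
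$$\mathbb P\big(s_{\min}^{-1}\ge te\sqrt{l+p}/(p+1)\big)\le t^{-(p+1)},\qquad t\ge1.$$
Consequently, an $(n-k)$ by $k$ standard normal matrix $G''$ satisfies
$$\mathbb E\,s_{\min}(G'')^{-12}\le Cn^{-6}\qquad\text{if }n\ge20k.\tag{3.4}$$
In the complex case, apply the real bound to $v\mapsto\operatorname{Re}(G''v)$, which is a real standard normal $(n-k)$ by $2k$ matrix.

Let $N'=N+\beta(k-1)+2$. Note that $N'\le(1+2\epsilon)N$ and $N'\le2N$.

**Lemma 3.1.** *Let $\mu\in\mathrm{St}_{n,k}$, $Y=\mu+\xi G$ and $Z=\operatorname{pr}Y$. Then $\mathbb EZ=a\mu$, where $a=a(\xi)$ does not depend on $\mu$ and $(1+N'\xi^2)^{-1/2}\le a\le1$. Moreover,*
$$\mathbb E|Z/a-\mu|^2\le N'k\xi^2,\qquad\mathbb E|Z/a-Y|^2\le4\epsilon Nk\xi^2,\qquad\mathbb E\|Z/a-\mu\|^4\le C(N\xi^2)^2.$$

*Proof.* The smooth map $F(\Theta)=\mathbb E\operatorname{pr}(\Theta+\xi G)$ commutes with unitary multiplication on both sides and with conjugation. Considering the stabilizer of $\mu$, we get $F(\mu)=a\mu$ on $\mathrm{St}_{n,k}$ for a real $a\le1$. Differentiating along a tangent vector $H$ gives
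$$aH=F'(\mu)H=\xi^{-1}\mathbb E[Z\langle G,H\rangle].$$

Take $\mu=I_{n,k}$, let $g$ be the last row of $G$, and put $S=Y^*Y$. Matrices supported in the last row are tangent, and summing over a basis of them gives $a=\mathbb E[gS^{-1/2}g^*]/(\beta k)$. Now $f\mapsto\mathbb E[gf(S)g^*]/(\beta k)$ is a probability measure on $(0,\infty)$. The matrix $S-\xi^2g^*g$ is independent of $g$ with mean $(1+\beta(n-1)\xi^2)I$, and $\mathbb E|g|^4=\beta k(\beta k+2)$. So this measure has mean $1+N'\xi^2$, and Jensen's inequality gives the lower bound on $a$.

It follows that $\mathbb E|Z/a-\mu|^2=k(a^{-2}-1)\le N'k\xi^2$. Since $F'$ is non-negative, $\mathbb E\langle Z,G\rangle=\xi\operatorname{tr}F'(\mu)\ge\xi ad$. Hence
$$\mathbb E|Z/a-Y|^2\le(N'k-2d+Nk)\xi^2\le4\epsilon Nk\xi^2.$$
Finally, $\|Z-Y\|=\max_j|s_j(Y)-1|\le\xi\|G\|$. Thus $\|Z/a-\mu\|\le\sqrt{N'}\xi+2\xi\|G\|$, and (3.3) applies. ∎

**Lemma 3.2.** *For $x,y\in\mathrm{St}_{n,k}$ it holds that $|x-y|/\sqrt2\le\operatorname{dist}(x,y)\le6|x-y|$.*

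*Proof.* The first inequality is immediate from the metric. For the second, let $x=I_{n,k}$, and complete $y$ to a unitary block matrix $g$ with $g_{22}\ge0$. Then $|g_{12}|=|g_{21}|\le|x-y|$ and $|I-g_{22}|^2\le\operatorname{tr}(I-g_{22}^2)=|g_{12}|^2$. Hence $|g-I|\le\sqrt3|x-y|$.

If $\mathbb K=\mathbb R$ and $\det g=-1$, then $|g-I|\ge2$, so changing the sign of the last column at most doubles $|g-I|$. We can now write $g=e^\Xi$ with $\Xi^*=-\Xi$ over $\mathbb K$ and $|\Xi|\le\frac\pi2|g-I|$. The curve $e^{t\Xi}x$, $0\le t\le1$, has length at most $|\Xi|\le\sqrt3\pi|x-y|$. ∎

Together with (2.1), this gives $R_m/2\le R_m^{\rm geo}\le144R_m$.

**The Kalman weights.** Fix $m$ and put
$$Q_j=P_j/\alpha_j^2,\qquad\phi_j=\prod_{i=j}^m(1-K_i),\qquad\psi_j=\sum_{i=1}^j\phi_i\delta_i,$$
with $\phi_{m+1}=1$. Let $w_0=\phi_1$ and $w_j=K_j\phi_{j+1}$ for $1\le j\le m$. Then $(w_j)$ is a probability vector, $\sum_{j<i}w_j=\phi_i$, and
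$$\frac{M_m}{\alpha_m}=\sum_{j=0}^mw_jV_j+\sum_{j=1}^m\frac{w_j}{\alpha_j}\Big(\frac{Z_j}a-U_j\Big).\tag{3.5}$$

Algorithm 1 gives $Q_j=(1-K_j)(Q_{j-1}+\delta_j)=K_j\xi^2/\alpha_j^2$. It follows that also $Q_j=(1-K_j)^2(Q_{j-1}+\delta_j)+K_j^2\xi^2/\alpha_j^2$. Iterating these relations, we obtain $\psi_j=\phi_{j+1}Q_j=w_j\xi^2/\alpha_j^2$ and
$$Q_m=\psi_m=\sum_j\phi_j\delta_j=\sum_{j=0}^mw_j(r_m-r_j),\tag{3.6}$$
$$Q_m=\sum_j\phi_j^2\delta_j+\sum_{j\ge1}\frac{w_j^2\xi^2}{\alpha_j^2}=\sum_j\phi_j^2\delta_j+\sum_{j\ge1}\frac{\alpha_j^2\psi_j^2}{\xi^2}.\tag{3.7}$$
Identity (3.6) is the reason why errors do not accumulate. It says that the average age of the data used by the filter equals its variance $Q_m$.

### 3.2. Increments of the projected process

Write $T(r)=D(X(r))/\alpha(r)$ and $T_j=T(r_j)$. In this subsection $0\le r'<r$ and $\delta=r-r'$.

**Lemma 3.3.** *If $n\ge20k$, then*

(a) $\mathbb E|T(r)-I|^2\le C\epsilon Nk$ *and* $|\mathbb E\operatorname{tr}T(r)-Nk|\le C\epsilon Nk$;

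(b) $\mathbb E|V(r)-V(r')-(B(r)-B(r'))|^2\le C\epsilon Nk\delta$;

(c) $\big|\mathbb E|V(r)-V(r')|^2-Nk\delta\big|\le C\epsilon Nk\delta$.

*Proof.* Let $s_j$ be the singular values of $X(r)=\mu_0+\sqrt rG$. Let $G'$ consist of the first $k$ rows of $G$, and $G''$ of the others. Put
$$x_j=\alpha(r)^2s_j^2,\qquad u=\max_j|x_j-1|,\qquad\omega=\max\{1,\max_j1/x_j\}.$$
Since $\mathbb E|X(r)|^2=k(1+Nr)$, we have $\mathbb E\sum_j(x_j-1)=0$. Expanding $X^*X$ gives $u\le\|G'\|/\sqrt N+\|G^*G-NI\|/N$.

Further, $s_{\min}^2\ge r\,s_{\min}(G'')^2$, and either $s_{\min}\ge\frac12$ or $1\le4r\|G'\|^2$. Therefore $\omega\le4+(N+4\|G'\|^2)/s_{\min}(G'')^2$. By (3.3) and (3.4),
$$\mathbb Eu^4\le C\epsilon^2,\qquad\mathbb E\omega^6\le C,\qquad\mathbb E\,\omega^3u^2\le C\epsilon.\tag{3.8}$$

The non-zero eigenvalues of $T(r)$ have the form $f=2/(\sqrt{x_i}+\sqrt{x_j})$, where $i=j$ is allowed. Taylor's formula gives
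$$|f-1|\le C\omega^{3/2}u,\qquad\big|f-1+\tfrac14(x_i+x_j-2)\big|\le C\omega^{5/2}u^2.$$
Summed over all eigenvalues, the linear terms give a deterministic multiple of $\sum_j(x_j-1)$, which has mean zero. There are at most $\epsilon Nk$ zero eigenvalues, so (a) follows.

Since $(1/\alpha)'=N\alpha/2$, Itô's formula gives
$$dV-dB=(T-I)\,dB+U\Big(I-\frac{\Lambda}{N\alpha^2}\Big)\,d(1/\alpha).$$
The stochastic integral is controlled by (a). By (3.2), $\|I-\Lambda/(N\alpha^2)\|\le C\omega(u+\epsilon)$. The $L^2$ norm of the integrated drift is thus at most
$$C\sqrt{\epsilon k}\,\big(1/\alpha(r)-1/\alpha(r')\big)\le C\sqrt{\epsilon kN\delta},$$
which proves (b).

Gaussian integration by parts gives $\mathbb E\langle V(r)-V(r'),B(r)-B(r')\rangle=\delta\,\mathbb E\operatorname{tr}T(r)$. Expanding the square in (b) and using (a) proves (c). ∎

When $k$ is comparable to $n$, the small singular values matter. They cost a logarithm in the Frobenius norm, but nothing in the norm $|\cdot|_{3/2}$.

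**Lemma 3.4.** *Let $p=3/2$ and $\kappa=1$, or let $p=2$, $\kappa=1+L$ and $\gamma\ge3$. Then*
$$\mathbb E|U(r)-U(r')|_p^p\le C\kappa k\,\big(N\alpha(r)^2\delta\big)^{p/2}.$$

*Proof.* Write $\alpha=\alpha(r)$. For $0\le l<k$, let $S_l$ be the Gram matrix of the first $k-l$ columns of $X(r)$, and let $z$ be a diagonal entry of $S_l^{-1}$. We first show that
$$\mathbb Ez^q\le C\Big(\frac{n\alpha^2}{n-k+l}\Big)^q\tag{3.9}$$
for $q=3/4$, and for $q=1$ provided that $\gamma+\beta l\ge3$.

The number $1/z$ is the squared distance from one of these columns to the span of the others. Given the others, $1/(rz)$ is non-central chi-square with $\gamma+\beta l$ degrees of freedom, and so dominates the central one stochastically. As $5q/4<(\gamma+\beta l)/2$, it follows that
$$\mathbb Ez^{5q/4}\le C\big(r(n-k+l)\big)^{-5q/4}.$$
This proves (3.9) when $nr\ge c$. If $nr<c$ with $c$ small, then $\|B(r)\|\le\frac12$ outside an event of probability at most $e^{-c/r}$. When this inequality holds, $z\le4$. Hölder's inequality gives $\mathbb Ez^q\le C$, which again implies (3.9).

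Next let $G$ be an independent standard normal matrix. Condition on $X(r)$ and make it diagonal. By (3.1), $D(X(r))G$ is the sum of three matrices:

- the part $H_0$, consisting of the diagonal and the last $n-k$ rows;
- the strictly upper triangular part $H_1$ of the top block;
- the matrix $-H_1^*$, placed in the top block.

Column $j$ of $H_0$ has mean square norm $(\gamma-1)/s_j^2$. Row $l$ of $H_1$ has mean square norm at most $2\beta\sum_{j>l}s_j^{-2}$, which is at most $2\beta\operatorname{tr}S_l^{-1}$ by Cauchy interlacing.

For $S\ge0$, concavity gives $\operatorname{tr}S^{p/2}\le\sum_iS_{ii}^{p/2}$. We apply this to $H_0^*H_0$, to $H_1H_1^*$ and to $S_0^{-1}$. With Jensen's inequality and (3.9) this yields
$$\begin{aligned}\mathbb E|D(X(r))G|_p^p&\le C\gamma^{p/2}\,\mathbb E\operatorname{tr}S_0^{-p/2}+C\sum_{l=1}^{k-1}(\mathbb E\operatorname{tr}S_l^{-1})^{p/2}\\&\le C(n\alpha^2)^{p/2}\Big(k+\sum_{l=1}^{k-1}\Big(\frac k{n-k+l}\Big)^{p/2}\Big)\le C\kappa k(n\alpha^2)^{p/2}.\end{aligned}$$

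The Maurey–Pisier inequality [17, Theorem 2.2] states that
$$\mathbb E|F(\tilde G)-\mathbb EF(\tilde G)|_p^p\le(\pi/2)^p\,\mathbb E|F'(\tilde G)G|_p^p$$
for independent standard normal $\tilde G$ and $G$. It extends to Sobolev maps by approximation. Applying it conditionally on $X(r')$, with $\bar U=\mathbb E[U(r)\mid X(r')]$, we get
$$\mathbb E|U(r)-\bar U|_p^p\le C\kappa k(N\alpha^2\delta)^{p/2}.$$

It remains to compare $\bar U$ with $U(r')$. The matrix $\bar U$ is the gradient at $X(r')$ of the convex, unitarily invariant function $\Theta\mapsto\mathbb E|\Theta+\sqrt\delta G|_1$. Hence $\bar U$ and $X(r')$ have a simultaneous singular value decomposition [15]. The singular values $c_j$ of $\bar U$ lie in $[0,1]$, so
$$|U(r')-\bar U|_p^p=\sum_j(1-c_j)^p\le\sum_j(1-c_j^2)=\mathbb E\big[|U(r)-\bar U|^2\mid X(r')\big].$$
Since $\|U(r)-\bar U\|\le2$, we have $|U(r)-\bar U|^2\le2^{2-p}|U(r)-\bar U|_p^p$. The triangle inequality finishes the proof. ∎

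### 3.3. Proof of Theorem 2.1

**The upper bound.** The hypothesis of (2.4) means that $\gamma\ge3$. Put $\Gamma_{ij}=\mathbb E|V_i-V_j|^2$. We claim that
$$\big|\Gamma_{ij}-Nk|r_i-r_j|\big|\le CL\,Nk|r_i-r_j|.\tag{3.10}$$
For $n\ge20k$ this is Lemma 3.3(c). Otherwise $L\ge1/20$, and only an upper bound on $\Gamma_{ij}$ is needed. It follows from Lemma 3.4 with $p=2$ and the identity
$$|V(r)-V(r')|^2=k\Big(\frac1{\alpha(r)}-\frac1{\alpha(r')}\Big)^2+\frac{|U(r)-U(r')|^2}{\alpha(r)\alpha(r')}.$$

Observe that $\frac12\sum_{i,j}w_iw_j|r_i-r_j|=\sum_j\phi_j(1-\phi_j)\delta_j\le Q_m$. Hence (3.6) and (3.10) give
$$\mathbb E\Big|\sum_jw_jV_j-V_m\Big|^2=\sum_jw_j\Gamma_{jm}-\frac12\sum_{i,j}w_iw_j\Gamma_{ij}\le Nk\Big(\sum_j\phi_j^2\delta_j+CLQ_m\Big).$$
Given the path $X$, the terms of the second sum in (3.5) are independent and centred. By Lemma 3.1 they add at most $N'k\sum_{j\ge1}w_j^2\xi^2/\alpha_j^2$ to the mean square. Now use (3.7) and multiply by $\alpha_m^2$ to obtain (2.4).

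**The lower bound for all $k<n$.** Let $\Xi$ be a real anti-symmetric $n$ by $n$ matrix. Up to a constant, the negative logarithm of the joint density of the $X_j$ and $Y_j$ is
$$\sum_j\frac{|X_j-X_{j-1}|^2}{2\delta_j}+\sum_j\frac{|Y_j-\operatorname{pr}X_j|^2}{2\xi^2}.$$
If $\nu=0$, the first sum has only the term $j=1$, and both $X_j$ and $\psi_j$ are constant for $j\ge1$.

The flow $X_j\mapsto e^{t\psi_j\Xi}X_j$, with the $Y_j$ fixed, preserves Lebesgue measure. The derivative of the above expression along this flow is
$$\mathcal S_\Xi=\sum_j\phi_j\langle\Xi X_{j-1},\Delta_j\rangle-\sum_j\frac{\psi_j}\xi\langle\Xi U_j,G_j\rangle.$$
Let $\bar U=\mathbb E[U_m\mid\mathcal Z_m]$, which is a bounded function of the $Y_j$. Changing variables and differentiating at $t=0$ gives
$$\mathbb E\big[\mathcal S_\Xi\langle U_m-\bar U,\Xi\bar U\rangle\big]=Q_m\,\mathbb E\langle\Xi U_m,\Xi\bar U\rangle.$$

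Sum over an orthonormal basis of such matrices, for which $\sum\Xi^*\Xi=bI$ with $b=(n-1)/2$. The right hand side becomes $bQ_m(k-R_m)$. The terms of $\mathcal S_\Xi$ are orthogonal, so by (3.7)
$$\sum_\Xi\mathbb E\mathcal S_\Xi^2=bk\sum_j\Big(\frac{\phi_j^2\delta_j}{\alpha_{j-1}^2}+\frac{\psi_j^2}{\xi^2}\Big)\le\frac{bkQ_m}{\alpha_m^2}.$$
Bessel's inequality and $\|\bar U\|\le1$ give $\sum_\Xi\mathbb E\langle U_m-\bar U,\Xi\bar U\rangle^2\le R_m$. By Cauchy–Schwarz,
$$R_m/k\ge bP_m(1-R_m/k)^2\ge bP_m(1-2R_m/k).$$
Since $bP_m\le\frac12$, we conclude that $R_m\ge bkP_m/2\ge NkP_m/16$.

**The lower bound for $n\ge20k$.** Here we translate the path instead of rotating it. Put $D_j=D(X_j)=\alpha_jT_j$ and
$$\eta=Q_m^{-1/2}\sum_j\Big(\phi_j\Delta_j-\frac{\psi_j}\xi D_jG_j\Big).$$
Let $F=g(U_m)\chi(Y_1,\dots,Y_m)$, where $g$ is $C^1$ and $\chi$ is smooth with compact support. Gaussian integration by parts gives
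$$\mathbb E[\Delta_iF]=\delta_i\,\mathbb E\Big[D_m\nabla_uF+\sum_{j\ge i}D_j\nabla_{y_j}F\Big],\qquad\mathbb E[D_jG_jF]=\xi\,\mathbb E[D_j\nabla_{y_j}F].$$
In $\mathbb E[\eta F]$ the derivatives in the $y_j$ cancel. As $\chi$ is arbitrary and $Z_j=\operatorname{pr}Y_j$, this shows that
$$\mathbb E[\eta\,g(U_m)\mid\mathcal Z_m]=\sqrt{P_m}\;\mathbb E[T_m\nabla g(U_m)\mid\mathcal Z_m].\tag{3.11}$$

By Lemma 3.3(a), $\mathbb E|T_j|^2\le(1+C\epsilon)Nk$. Using (3.7), and (3.11) with affine $g$, we get
$$\mathbb E|\eta|^2\le(1+C\epsilon)Nk,\qquad\mathbb E\langle\eta,U_m-H\rangle\ge(1-C\epsilon)Nk\sqrt{P_m}\tag{3.12}$$
for every bounded $\mathcal Z_m$-measurable $H$. Cauchy–Schwarz with $H=\bar U$ gives $R_m\ge(1-C\epsilon)NkP_m$. For $n<20k$ this inequality is trivial once $C\ge20$, and so (2.3) is proved.

Finally, $L\le2\epsilon$ when $n\ge2k$, and $\mathbb E|U_m-M_m|^2=R_m+\mathbb E|\bar U-M_m|^2$. This gives (2.5). ∎

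### 3.4. Proof of Theorem 2.2

The upper and lower bounds nearly agree, so the last application of Cauchy–Schwarz was nearly an equality. The next lemma turns this into a statement about distributions. The case $\eta=\zeta$ is due to Ledoux, Nourdin and Peccati [14, Proposition 3.1].

**Lemma 3.5.** *Let $\zeta$ be a bounded random vector, $\eta$ a square integrable random vector and $T$ a square integrable random symmetric matrix. Suppose that $\mathbb E[\eta g(\zeta)]=\mathbb E[T\nabla g(\zeta)]$ for all $g\in C^1$. Then the Euclidean quadratic Wasserstein distance from the law of $\zeta$ to the standard normal law is at most*
$$(\mathbb E|\eta-\zeta|^2)^{1/2}+(\mathbb E|T-I|^2)^{1/2}.$$

*Proof.* Let $\zeta_t=\zeta\cos t+G\sin t$ for $0\le t\le\pi/2$, with $G$ independent and standard normal. For a test function $f$, the hypothesis and integration by parts in $G$ give
$$\sin t\;\mathbb E\langle\nabla f(\zeta_t),\eta\rangle=\sin t\cos t\;\mathbb E\langle T,\nabla^2f(\zeta_t)\rangle=\cos t\;\mathbb E\langle\nabla f(\zeta_t),TG\rangle.$$
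Therefore
$$\frac d{dt}\mathbb Ef(\zeta_t)=\mathbb E\big\langle\nabla f(\zeta_t),\,(\eta-\zeta)\sin t+(I-T)G\cos t\big\rangle.$$
So the laws of $\zeta_t$ solve the continuity equation, with velocity equal to the conditional expectation of the last vector given $\zeta_t$. The Wasserstein length of such a curve is at most the time integral of the $L^2$ norm of its velocity [1, Theorem 8.3.1]. ∎

Let $\zeta=(U_m-M_m)/\sqrt{P_m}$. By (2.4) and (3.12), $\mathbb E|\eta-\zeta|^2\le C\epsilon Nk$. Outside one null set, (3.11) holds for all polynomials $g$. It then holds for all $g\in C^1$, since $U_m$ is bounded. So Lemma 3.5 applies conditionally on $\mathcal Z_m$, with $T=T_m$.

Define $\theta\in(0,\pi/2)$ by $\sin^2\theta=NP_m$. Call a random matrix *negligible* if its mean square norm is at most $C\epsilon k\sin^2\theta$. Choose optimal couplings measurably [21, Corollary 5.22] and use Lemma 3.3(a). On an enlarged probability space we obtain a standard normal $G$, independent of $\mathcal Z_m$, such that $U_m-M_m-\sqrt{P_m}G$ is negligible.

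Write $\hat\mu=\hat\mu_m$ and $\Omega=\operatorname{pr}((I-\hat\mu\hat\mu^*)G)$. Given $\mathcal Z_m$, the frame $\Omega$ is uniform among the frames orthogonal to $\hat\mu$. By (3.3), $\mathbb E|G-\sqrt N\Omega|^2\le Ck^2$. Hence
$$U_m-M_m-\Omega\sin\theta\quad\text{is negligible.}\tag{3.13}$$

We next show that $M_m-\hat\mu\cos\theta$ is negligible. Its squared norm is $\sum_j(s_j-\cos\theta)^2$, where $s_j$ are now the singular values of $M_m$.

*The case $\theta\le\pi/4$.* The squared distance from $M_m+\Omega\sin\theta$ to $\mathrm{St}_{n,k}$ is
$$\sum_j\Big(\sqrt{s_j^2+\sin^2\theta}-1\Big)^2\ge\frac19\sum_j(s_j-\cos\theta)^2.$$
The claim follows from (3.13).

*The case $\theta>\pi/4$.* A mean square bound $C\epsilon k$ suffices. Put
$$M^\circ=\alpha_m\Big(\sum_{j\ge0}w_jX_j+\sum_{j\ge1}\frac{w_j\xi}{\alpha_j}G_j\Big).$$
By (3.5),
$$M_m-M^\circ=\alpha_m\sum_jw_j(V_j-X_j)+\alpha_m\sum_{j\ge1}\frac{w_j}{\alpha_j}\Big(\frac{Z_j}a-Y_j\Big).$$
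By convexity and Lemma 3.3(b), the first term has mean square at most $C\epsilon Nk\alpha_m^2r_m\le C\epsilon k$. The second is a sum of conditionally independent centred terms. By Lemma 3.1 and (3.7), its mean square is at most $4\epsilon NkP_m\le4\epsilon k$.

By (3.6) and (3.7), $M^\circ/\alpha_m$ is normal with mean $\mu_0$ and scalar variance
$$r_*=\sum_j(1-\phi_j)^2\delta_j+\sum_{j\ge1}w_j^2\xi^2/\alpha_j^2=r_m-Q_m.$$
Since $\alpha_m/\alpha(r_*)=\cos\theta$, the matrix $M^\circ$ has the law of $\alpha(r_*)X(r_*)\cos\theta$. By (3.8), its mean square distance to $(\cos\theta)\,\mathrm{St}_{n,k}$ is at most $C\epsilon k$. The point of this set nearest to $M_m$ is $\hat\mu\cos\theta$, so the claim follows.

We have shown that $U_m-U'$ is negligible, where
$$U'=\hat\mu\cos\theta+\Omega\sin\theta\in\mathrm{St}_{n,k}.$$

*Proof of (i).* Let $H=\hat\mu\cos\theta+\sqrt{P_m}G$. Given $\mathcal Z_m$, the law of $\operatorname{pr}H$ is $\mathrm{PrN}(\hat\mu_m,v_m)$. The matrix $H-U'$ is negligible, and by (2.1) so is $\operatorname{pr}H-U_m$. Now use Lemma 3.2 and $R_m^{\rm geo}\ge k\sin^2\theta/32$.

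*Proof of (ii).* By Lemma 3.2, replacing $U_m$ by $U'$ changes the root mean square distance to any estimator by at most $C\theta\sqrt{\epsilon k}$. The curve $\hat\mu\cos t+\Omega\sin t$ shows that $\operatorname{dist}(\hat\mu,U')\le\theta\sqrt k$, which gives the upper bound.

For the lower bound let $\hat U$ be any estimator, and let $\vartheta_j$ be the principal angles between the column spaces of $\hat U$ and $U'$. The canonical metric dominates the Grassmann metric $|(I-XX^*)V|^2$, whose squared distance is $\sum_j\vartheta_j^2$, see [8]. Given $\mathcal Z_m$, the frame $\Omega$ is centred and $\Omega\Omega^*$ has mean $\frac k{n-k}(I-\hat\mu\hat\mu^*)$. Thus
$$\frac1k\mathbb E\sum_j\sin^2\vartheta_j=1-\frac1k\mathbb E|\hat U^*U'|^2\ge(1-2\epsilon)\sin^2\theta=:\sin^2\theta',$$
with $0\le\theta'\le\theta$. The function $\arcsin^2\sqrt x$ is increasing and convex, so $\mathbb E\operatorname{dist}^2(\hat U,U')\ge k\theta'^2$. Finally, $\sin^2(\theta-\theta')\le\sin^2\theta-\sin^2\theta'=2\epsilon\sin^2\theta$, whence $\theta'\ge(1-C\sqrt\epsilon)\theta$.

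*Proof of (iii).* The difference in question equals
$$\mathbb E[X_m-V_m\mid\mathcal Z_m]+\big(\mathbb E[U_m\mid\mathcal Z_m]-M_m\big)/\alpha_m.$$
By Lemma 3.3(b) and Theorem 2.1, its mean square is at most $C\epsilon Nk(r_m+Q_m)$. Here $Q_m\le r_m$ and $Nkr_m=\mathbb E|X_m-\mu_0|^2$. ∎

### 3.5. Proof of Theorem 2.3

Put $q=\alpha_m^2\nu^2\tau$ and
$$P_*=\min\Big\{\alpha_m^2r_m,\ \min_{1\le\ell\le m}\Big(\frac{\xi^2}\ell+q(\ell-1)\Big)\Big\}.$$
The inner minimum is comparable to $\min\{\xi^2,\xi^2/m+\xi\sqrt q\}$. For the upper estimate take $\ell=1$ or $\ell=\min\{m,\lceil\xi/\sqrt q\rceil\}$, read as $m$ if $q=0$. For the lower one use $\ell-1\ge\ell/2$ when $\ell\ge2$. In view of (2.3) and $R_m\asymp R_m^{\rm geo}$, it is enough to prove that $P_*\le10P_m$ and $R_m\le CNkP_*$.

**The inequality $P_*\le10P_m$.** If $NP_m\ge\frac14$, then $\alpha_m^2r_m\le1/N\le4P_m$. Otherwise let
$$J=\{0\le j\le m:\alpha_m^2(r_m-r_j)\le2P_m\}.$$
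By (3.6) and Markov's inequality, $\sum_{j\in J}w_j\ge\frac12$. If $0\in J$ we are done.

If $0\notin J$, then $J=\{m-\ell+1,\dots,m\}$ with $1\le\ell\le m$ and $q(\ell-1)\le2P_m$. For $j\in J$ we have $\alpha_m^2/\alpha_j^2=1-N\alpha_m^2(r_m-r_j)\ge\frac12$. So (3.7) gives $P_m\ge\frac12\xi^2\sum_{j\in J}w_j^2\ge\xi^2/(8\ell)$, as required.

**The inequality $R_m\le CNkP_*$.** Ignoring the measurements and using Lemma 3.1, we get
$$R_m\le k\big(1-a(\sqrt{r_m})^2\big)\le2Nk\alpha_m^2r_m.$$
Now fix $\ell\le m$ and put $b^2=N(\xi^2/\ell+q(\ell-1))$. We must show that $R_m\le Ckb^2$. To avoid the logarithm in Lemma 3.4, we use a different averaging window for each size of singular value, as in Marcinkiewicz interpolation.

Let $x\ge1$, $y=x^{10/11}$ and $h=\lceil\ell/y\rceil$. Then $1/h\le y/\ell$ and $h-1\le2(\ell-1)/y$. With sums over $m-h<j\le m$, write
$$\bar Z=\frac1{ah}\sum_jZ_j=U_m+E_1+E_2,\qquad E_1=\frac1h\sum_j(U_j-U_m),\qquad E_2=\frac1h\sum_j\Big(\frac{Z_j}a-U_j\Big).$$
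By convexity and Lemma 3.4,
$$\mathbb E|E_1|_{3/2}^{3/2}\le Ck\big(Nq(h-1)\big)^{3/4}\le Ck(b^2/y)^{3/4}.$$
In the expansion of $\mathbb E\operatorname{tr}(E_2^*E_2)^2$, a term vanishes if some index occurs only once. At most $3h^2$ terms remain, so Hölder's inequality and Lemma 3.1 give
$$\mathbb E|E_2|_4^4\le Ck(N\xi^2/h)^2\le Ck(b^2y)^2.$$

Let $\mathfrak n(H,s)$ be the number of singular values of $H$ exceeding $s$. By Weyl's inequality, $\mathfrak n(H+H',2s)\le\mathfrak n(H,s)+\mathfrak n(H',s)$. Let $\tilde U$ be drawn from $\pi_m$, conditionally independent of $U_m$ given $\mathcal Z_m$. Then $\tilde U-\bar Z$ and $U_m-\bar Z$ have the same law. By Markov's inequality,
$$\begin{aligned}\mathbb E\,\mathfrak n(U_m-\tilde U,4bx)&\le2\,\mathbb E\,\mathfrak n(E_1,bx)+2\,\mathbb E\,\mathfrak n(E_2,bx)\\&\le Ck\big(y^{-3/4}x^{-3/2}+y^2x^{-4}\big)\le Ckx^{-24/11}.\end{aligned}$$
The left hand side does not involve the window. Since $24/11>2$ and $\mathfrak n\le k$,
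$$2R_m=\mathbb E|U_m-\tilde U|^2=\int_0^\infty2s\;\mathbb E\,\mathfrak n(U_m-\tilde U,s)\,ds\le Ckb^2.\qquad∎$$

### 3.6. Proof of Proposition 2.4

(i) The formula for $P_m$ follows directly from Algorithm 1. We have $V_j=V_1$ for all $j\ge1$. Lemma 3.1 gives $a(\sigma_0)/\alpha_1\ge1-\frac12(N'-N)\sigma_0^2$, and hence
$$\mathbb E|V_1-\mu_0|^2=k\big(2+N\sigma_0^2-2a(\sigma_0)/\alpha_1\big)\le N'k\sigma_0^2.$$
By (3.5), Lemma 3.1 and (3.7),
$$\mathbb E|U_m-M_m|^2\le N'k\alpha_m^2\Big(\phi_1^2\sigma_0^2+\sum_{j\ge1}\frac{w_j^2\xi^2}{\alpha_j^2}\Big)=N'kP_m\le2NkP_m.$$
The comparison with $R_m$ is (2.3).

(ii) Suppose first that the constant point $U$ is uniform on $\mathrm{St}_{n,k}$. Then $U$ and each $Z_j$ have covariance $I/N$. The matrices $Z_j-aU$ have covariance $(1-a^2)I/N$ and are uncorrelated with each other and with $U$. Therefore
$$R_m^{\rm aff}=\frac{k(1-a^2)}{1-a^2+ma^2}.$$

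Let $\Pi_U=D(U)$, which is the orthogonal projection onto the tangent space at $U$. By the delta method,
$$m\,\mathbb E\Big|\operatorname{pr}\Big(\frac1{am}\sum_{j\le m}Z_j\Big)-U\Big|^2\longrightarrow\frac{\mathbb E|\Pi_UZ_1|^2}{a^2}.$$
Uniform integrability follows from (2.1) and the boundedness of the $Z_j$. Hence
$$\liminf_{m\to\infty}\frac{R_m^{\rm aff}}{R_m}\ge\frac{k(1-a^2)}{\mathbb E|\Pi_UZ_1|^2}.$$
As $\xi\to\infty$, the measurement $Z_1$ becomes uniform and independent of $U$. Thus $a\to0$ and $\mathbb E|\Pi_UZ_1|^2\to d/N$, and the right hand side tends to $Nk/d$.

Finally, fix $\xi$ and $m$ and let $\sigma_0\to\infty$. The law of $U_1$ tends to the uniform law in total variation, and the limiting covariance of the measurements is non-singular. So both errors converge to their values under the uniform law. The last inequality of the proposition follows from $Nk-d\ge\beta k^2/2$. ∎
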